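# OPTIMAL DIFFUSION-ALIGNED EMBEDDINGS MIX AT THE CHEEGER RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion-aligned embedding (DAE) places data points so that a random walk on the picture imitates a random walk on the data, as measured by the Path-KL divergence. This paper determines how the walk on the optimal picture actually spreads. We treat the Student-t kernel in the plane or any higher dimension, and an arbitrary data graph with bounded rates and comparable stationary masses. Up to logarithmic factors, the spectral gap of the embedded walk equals the *Cheeger constant* of the data. The same principle holds at every timescale: at time $t$, the embedded walk is confined to the extent that the data graph is covered by small sets of expansion $1/t$.

On a periodic grid, the optimal embedding therefore turns diffusion into ballistic motion, and the two transition laws are asymptotically singular at all intermediate times. The proof compares a minimizer with randomly folded copies of itself.

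## 1 INTRODUCTION

Plots of high-dimensional data are often read dynamically. A thin bridge between two groups of cells suggests a slow transition, and a compact island suggests a long-lived state. Such readings presume that the picture has the same timescales as the data.

The DAE paper (Anonymous, n.d.) turns this presumption into an objective. It assigns a continuous-time Markov chain to each picture and minimizes the relative entropy rate, or Path-KL, between the data chain and that chain. In its metaphor, an ant should be unable to tell which of the two graphs it is walking on. Its guarantees bound the distance between the two semigroups in terms of the attained loss. A sparse graph, however, need not admit any picture with small loss.

This leaves a basic question: *once the objective has been minimized, how fast does the ant move?*

Two classical quantities compete for the answer. One is the spectral gap $\gamma$, the relaxation rate of the data walk. The other is the Cheeger constant $h$, the rate at which walkers cross the tightest bottleneck. For symmetric chains with bounded exit rates, $h^2\lesssim\gamma\lesssim h$ (Alon & Milman, 1985). On grids $\gamma\asymp h^2$, because a walker that crosses a cut usually crosses back.

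A faithful embedding would reproduce $\gamma$. We prove that the optimal embedding reproduces $h$, and we give a corresponding two-sided description of its heat kernel at all times. No assumption is made about clusters, manifolds, or the value of the loss. We state the results (§2), explain the method (§3), and work out two examples (§4). Full proofs are in the appendices.

### 1.1 RELATED WORK

The DAE objective is a Student-kernel analogue of the elastic embedding (Carreira-Perpiñán, 2010) and an unnormalized relative of t-SNE. Cluster guarantees for t-SNE concern well-separated data under early exaggeration (Arora et al., 2018; Linderman & Steinerberger, 2019). For its minimizers, Jeong & Wu (2024) prove existence, Murray & Pickarski (2024) rule out a bounded large-sample limit for an averaged energy, and Li & Mossel (2026) prove collapse on nearly equidistant data. Calder et al. (2026) derive a continuum energy and show that it favors microstructure. These works do not determine the gap or heat kernel of the output graph.

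The closest antecedent is due to Noack (2009). For power-law layout energies, he computes the optimal distance between two vertices as a power of the edge density between them, and extends this approximately to tight communities. Our diameter estimate proves a law of this form for arbitrary graphs, with the sparsest cut supplying the density. Demaine et al. (2021) bound the diameter of optimal layouts for a different objective, multidimensional scaling. General heat kernel bounds from isoperimetry (Morris & Peres, 2005) involve the square of the expansion. We show that for optimal embeddings the first power suffices.

## 2 THE DIFFUSION OF AN OPTIMAL EMBEDDING

### 2.1 FORMAL SETTING

Let $Q$ be an irreducible generator on $V=\{1,\dots,n\}$, $n\ge2$, with stationary law $\pi$. An embedding $Y=(y_i)\subset\mathbb R^d$ defines jump rates $\tilde Q_{ij}=(1+|y_i-y_j|^2)^{-1}$, the default kernel of DAE. The semigroup $\tilde P_t=e^{t\tilde Q}$ is symmetric, and we write $\tilde\gamma$ for its spectral gap. The objective is
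$$\mathcal J(Y)=\sum_{i\ne j}\pi_i\big(-Q_{ij}\log\tilde Q_{ij}+\alpha\tilde Q_{ij}\big).$$
For $\alpha=1$ this is the Path-KL divergence up to an additive constant.

For an unordered pair $e=\{i,j\}$, put $r_e=|y_i-y_j|$, $\ell_e=(1+r_e^2)^{1/2}$ and $k_e=\ell_e^{-2}$. Then
$$\frac n2\mathcal J(Y)=\sum_e\Big(\underbrace{2w_e\log\ell_e}_{\text{attraction}}+\underbrace{a_ek_e}_{\text{repulsion}}\Big),\tag{1}$$
where $w_e=\frac n2(\pi_iQ_{ij}+\pi_jQ_{ji})$ and $a_e=\frac{\alpha n}2(\pi_i+\pi_j)$. We assume that, for some $\kappa\ge1$,
$$w_e\le\kappa,\qquad\kappa^{-1}\le a_e\le\kappa.\tag{2}$$
When $\alpha=1$, this covers every symmetric $Q$ whose rates are at most $1$, the largest rate the kernel can produce. It also covers simple random walk on any connected graph whose degrees differ by a factor of at most $\kappa$. Reversibility is not required.

The support of $w$ is connected, so (1) tends to infinity with the diameter and a minimizer exists. **Unless stated otherwise, $d\ge2$ and $Y$ is any global minimizer.** Its diameter is denoted by $D$.

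**Expansion.** Let $\partial A$ be the set of pairs with exactly one endpoint in $A$. Write $w(\partial A)$ and $k(\partial A)$ for the sums of $w_e$ and $k_e$ over these pairs, and define
$$\phi(A)=\frac{w(\partial A)}{|A|},\qquad h=\min_{0<|A|\le n/2}\phi(A),\qquad\Lambda=2+\log(n+1/h).$$
Thus $\Lambda=O(\log n)$ whenever $1/h$ is polynomially bounded. The positive constants $C,c$ depend only on $d$ and $\kappa$ and may change between lines. Since $\Lambda\ge2$, a factor $\Lambda^C$ absorbs constants.

### 2.2 MULTISCALE BEHAVIOR AT THE OPTIMUM

We begin with the longest timescale.

**Theorem 2.1** (Relaxation Rate). *Every global minimizer satisfies*
$$\Lambda^{-C}h\le\tilde\gamma\le C\Lambda h,\qquad\frac{n}{C\Lambda h}\le1+D^2\le\Lambda^C\frac nh.\tag{3}$$
*Moreover, from every starting node, $\tilde P_t(i,\cdot)$ is within total variation distance $\exp(-\Lambda^{-C}ht)$ of uniform.*

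For symmetric $Q$, the relaxation time is therefore preserved up to logarithms exactly when $\gamma\le2h$ is tight up to logarithms. Otherwise the embedded walk is too fast by a factor of about $h/\gamma$. The theorem also shows that $h$ can be read off the diameter of the plot.

For intermediate times, we compare a dynamical quantity of the picture with a combinatorial quantity of the data. The first is the concentration function
$$M_t(s)=\frac1n\sum_i\max_{|S|\le s}\tilde P_t(i,S).$$
The second is $\nu(s,\sigma)$, the largest fraction of $V$ that can be covered by disjoint sets $A$ with $|A|\le s$ and $\phi(A)\le\sigma$.

**Theorem 2.2** (All Timescales). *For all $s,t\ge1$ and $\epsilon\in(0,1)$,*
$$\nu\Big(s,\frac{\epsilon}{C\Lambda t}\Big)-\epsilon\ \le\ M_t(s)\ \le\ \nu\Big(\frac{Cs}{\epsilon},\frac{\Lambda^C}{\epsilon^2t}\Big)+\epsilon.\tag{4}$$

**Interpretation.** Informally, $M_t(s)\approx\nu(s,1/t)$. In any symmetric chain, a set of expansion $\sigma$ retains most of its mass for a time of order $1/\sigma$. Diffusive recrossing can prolong this to $1/\sigma^2$. The optimal embedding keeps the delay caused by bottlenecks and loses the delay caused by recrossing.

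The two theorems are proved in Appendices C and E.

## 3 TRANSLATING AND FOLDING A MINIMIZER

Every modification of $Y$ has at least the energy of $Y$. We exploit this with two random modifications.

### 3.1 TRANSLATION

Moving a set far away removes nearly all of its repulsion with the other points, at a logarithmic cost per edge. So every bottleneck of the data survives in the picture.

**Lemma 3.1** (Cut Domination). *For every $A\subset V$, $k(\partial A)\le C\Lambda\,w(\partial A)$.*

Appendix A gives the proof.

### 3.2 FOLDING

The harder task is to show that the embedded walk is fast wherever the data has no bottleneck. Shrinking an overextended picture does not work, since it raises the repulsion between all nearby points. We instead fold the picture like an accordion, which preserves every distance not crossed by a crease.

**Choice of Creases.** Creases are placed only on hyperplanes that have few points near them at every scale. Some edges then cannot be shortened, because too many hyperplanes through them are forbidden. Such edges can occupy much more room than the forbidden hyperplanes suggest, as in the Kakeya problem. The $L^2$ argument of Córdoba (1977) limits the loss to a logarithm, so we can find spherical cuts that avoid these edges entirely.

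**Localization.** For $\rho\ge1$ define
$$u_\rho(z)=\sum_{j\in V}\frac1{\rho^2+|z-y_j|^2}.$$
Roughly, $u_\rho(y_i)$ is the rate at which a walker at $i$ makes a jump spread over a region of size at least $\rho$. The next theorem says that data edges can be stretched to length $\rho$ only to the extent that this rate is large *near them*.

**Theorem 3.2** (Local Balance). *For every $\rho\ge1$, there is a partition of $V$ into parts of embedded diameter at most $6\rho$ such that*
$$\sum_{e=\{i,j\}\text{ between parts}}w_e\Big(\frac1{u_\rho(y_i)}+\frac1{u_\rho(y_j)}\Big)\le\Lambda^Cn.\tag{5}$$

*Proof sketch.* Cut out a ball, fold it, and put it back with a random shift. Interior edges shorten, boundary edges may lengthen, and the added repulsion is controlled by $u_\rho$. Divide the resulting inequality by $u_\rho$ and sum over all locations and all larger scales. Each edge has a bounded total loss, which its gains at the next several scales outweigh. Appendix D contains the full argument. $\square$

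## 4 EXAMPLES

**Periodic Grids.** Let $V=\mathbb Z_N^p$ with unit rates between neighbors, let $\alpha=1$, and write $P_t=e^{tQ}$. Here $p\ge1$ is fixed, $N\to\infty$, and constants may also depend on $p$. The data walk has gap of order $N^{-2}$ and travels a distance of order $\sqrt t$ by time $t\le N^2$.

**Corollary 4.1** (Ballistic Motion). *For every sequence of global minimizers:*

1. *$N^{-1}\log^{-C}N\le\tilde\gamma\le CN^{-1}\log N$.*
2. *If $\log^CN\le t\le N$, the embedded walk from a uniform start is at graph distance between $t\log^{-C}N$ and $t\log^CN$ from its origin at time $t$, with probability $1-o(1)$.*
3. *If $t\ge\log^CN$ and $t=o(N^2)$, then*
$$\frac1n\sum_i\|P_t(i,\cdot)-\tilde P_t(i,\cdot)\|_{\rm TV}\to1,\qquad\|P_t-\tilde P_t\|_{\infty\to1,\pi}\ge1-o(1).$$

Here $\|G\|_{\infty\to1,\pi}=\sup_{\|f\|_\infty\le1}\sum_i\pi_i|Gf(i)|$ is the norm in the semigroup guarantee of the DAE paper. Exact optimization thus fails to make this norm small even for one-dimensional data, and no fixed number of extra output dimensions helps.

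**Embeddings in a Line.** Folding needs a second dimension, and so does the conclusion.

**Proposition 4.2** (Dimension One). *Let $Q$ have unit rates on a connected graph of bounded degree, and let $\alpha=d=1$. Every global minimizer has $\tilde\gamma=O(n^{-1}\log^2n)$.*

Expanders have $h\asymp1$, so (3) fails for them when $d=1$. A minimizer on a line is also a critical point in the plane. Hence global minimality in Theorem 2.1 cannot be replaced by stationarity. Both statements are proved in Appendix F.

## 5 CONCLUSION

With the Student kernel, the timescales of an optimal Path-KL embedding are the reciprocal expansions of the data. They can be as short as the square roots of the true diffusion times.

The results are asymptotic, and the logarithmic exponents have not been optimized: the proof of (3) gives $C\Lambda^{10d}$. They also require $\kappa$ in (2) to stay bounded, which excludes a repulsion weight $\alpha$ that vanishes with $n$. Whether they extend to local minimizers remains open.

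## A PROOF OF LEMMA 3.1

Throughout, $B(z,b)$ denotes a closed ball. We record two estimates.

First, if the relative position of a pair changes by a vector of length at most $b$, the triangle inequality gives
$$\log\ell_e'-\log\ell_e\le\log(1+b/\ell_e).\tag{A.1}$$
Second, if $\xi$ is uniform in $B(0,\rho)$ with $\rho\ge1$, then for all $z\in\mathbb R^d$,
$$\mathbb E\frac1{1+|z+\xi|^2}\le\frac{C\log(2\rho)}{\rho^2+|z|^2}.\tag{A.2}$$
For $|z|\ge2\rho$ this follows from $|z+\xi|\ge|z|/2$. Otherwise the left side is at most $C\rho^{-d}\int_0^{3\rho}x^{d-1}(1+x^2)^{-1}dx\le C\rho^{-2}\log(2\rho)$.

Now let $\emptyset\ne A\ne V$ and translate $A$ by $\xi$, with $\rho=n^2(1+1/h)$. Minimality gives
$$\kappa^{-1}k(\partial A)\le2w(\partial A)\log(1+\rho)+Cn^2\rho^{-2}\log(2\rho)\le C\Lambda w(\partial A)+Ch.$$
Since $h\le w(\partial A)$, the lemma follows. $\square$

## B RANDOM FOLDS

This appendix does not use minimality. Fix $\rho\ge1$, a point $z$, and a nonempty set $W\subset V$ whose points lie in $B(z,4\rho)$. Fix also $H>0$ and $\beta\in(0,1]$. All pairs in this appendix lie in $W$, so $1\le\ell_e\le9\rho$.

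Parametrize hyperplanes $\{y:\langle y,\theta\rangle=x\}$ by $(\theta,x)\in S^{d-1}\times\mathbb R$. Let $\mu$ be the product of the uniform probability measure and Lebesgue measure. For any unit vector $v$ and any $b>0$,
$$\mathbb P(|\langle v,\theta\rangle|\le b)\le Cb.\tag{B.1}$$
We also use Vitali's lemma: every finite family of intervals has a disjoint subfamily whose threefold dilates cover its union.

**Definition B.1.** A hyperplane is *crowded* if, for some $b>0$, more than $b|W|/H$ nodes of $W$ lie at distance less than $b$ from it. Let $B_e$ be the ball of radius $2\ell_e$ about the midpoint $m_e$ of $e$. The pair $e$ is:

- *blocked* if the crowded hyperplanes meeting $B_e$ have measure at least $\beta\ell_e$, and *free* otherwise;
- *thin* if some uncrowded hyperplane meets $B_e$.

**Lemma B.2** (Counting). *The crowded hyperplanes have measure at most $6H$, so blocked pairs have $\ell_e\le6H/\beta$. Free pairs are thin. Each node belongs to at most $5b|W|/H$ thin pairs with $\ell_e\le b$.*

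*Proof.* The first claim is the Hardy–Littlewood maximal inequality. The crowded hyperplanes form an open set. For fixed $\theta$, cover any compact set of crowded offsets by finitely many witnessing intervals $(x-b,x+b)$. A disjoint subfamily has $\sum b\le H$, so Vitali's lemma gives measure at most $6H$.

The hyperplanes meeting $B_e$ have measure $4\ell_e>\beta\ell_e$, so free pairs are thin.

Finally, take the longest thin pair $e\ni i$ with $\ell_e\le b$. All the other such pairs lie in $B_e$. This ball is at distance less than $5b$ from an uncrowded hyperplane at each of its points, so it holds at most $5b|W|/H$ nodes of $W$. $\square$

Say that a ball *splits* a pair if it contains exactly one endpoint.

**Lemma B.3** (Few Blocked Radii). *For any $z'\in\mathbb R^d$, the radii $b$ for which $B(z',b)$ splits a blocked pair form a set of measure at most $CH\beta^{-2}\log(2\rho)$.*

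*Proof.* Put $b_e=|m_e-z'|$ and $I_e=[b_e-2\ell_e,b_e+2\ell_e]$. The radii in question lie in the union of the $I_e$ over blocked $e$. By Vitali's lemma, there is a family $\mathcal F$ of blocked pairs with disjoint intervals such that this union has measure at most $12X$, where $X=\sum_{e\in\mathcal F}\ell_e$.

For a hyperplane, let $F$ count the pairs $e\in\mathcal F$ whose ball $B_e$ it meets. A hyperplane meeting two distinct balls $B_e,B_f$ has $|\langle m_e-m_f,\theta\rangle|\le2(\ell_e+\ell_f)$. Given $\theta$, its offset lies in an interval of length $4\min(\ell_e,\ell_f)$. By (B.1), such hyperplanes have measure at most
$$\frac{C\ell_e\ell_f}{|m_e-m_f|}\le\frac{C\ell_e\ell_f}{|b_e-b_f|}\le C\ell_e\int_{I_f}\frac{db}{|b-b_e|}.$$
The last step uses $|b-b_e|\le2|b_f-b_e|$ on $I_f$.

The intervals $I_f$ with $f\ne e$ are disjoint and lie in $\{b:2\le|b-b_e|\le C\rho\}$. Summing, and adding the diagonal terms $4\ell_e$, gives $\int F^2d\mu\le CX\log(2\rho)$. The integral of $F$ over crowded hyperplanes is at least $\beta X$. Cauchy–Schwarz now yields $\beta^2X^2\le6H\cdot CX\log(2\rho)$. $\square$

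**The Folding Map.** Let $\mathcal G$ be a measurable set of uncrowded hyperplanes, and let $L>0$. Draw a uniform direction $\theta$. Then draw a Poisson process $\Pi$ of intensity $1/L$ on $G_\theta=\{x:(\theta,x)\in\mathcal G\}$.

Let $f:\mathbb R\to\mathbb R$ be continuous, fix $\langle z,\theta\rangle$, have slope $1$ there, and reverse its slope at each point of $\Pi$. This is a telegraph path in the sense of Kac (1974). The map $\Psi$ applies $f$ to the $\theta$-coordinate and leaves the orthogonal coordinates unchanged. It is $1$-Lipschitz and fixes $z$. Primes denote quantities after applying $\Psi$.

**Lemma B.4** (Cost and Gain of Folding).

*(i) For every $i\in W$,*
$$\sum_{e\ni i}\mathbb E(k_e'-k_e)\le\frac{C|W|\log^2(2\rho)}{HL}.$$

*(ii) If the hyperplanes of $\mathcal G$ separating the endpoints of $e$ have measure at least $\beta\ell_e$, then*
$$\mathbb E\log(\ell_e/\ell_e')\ge c\beta^3\min(1,\ell_e/L).$$

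*Proof.* Condition on $\theta$. Let $I=[x_1,x_2]$ be the projection of the segment $e$ on the $\theta$-axis, and let $\zeta$ be the length of its orthogonal component. Then
$$\ell_e'^2=1+\zeta^2+Z(\Pi)^2,\qquad Z(\Pi)=\int_I(-1)^{|\Pi\cap[x_1,x]|}\,dx.$$

(i) The pair is unchanged unless $\Pi$ meets $I$, which requires $e$ to be thin. We use the Mecke formula (Last & Penrose, 2017): for nonnegative $F$,
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\frac1L\,\mathbb E\int_{G_\theta}F(x,\Pi\cup\{x\})\,dx.$$
Take $F$ to be $k_e'$ times the indicator that $x$ is the first point of $\Pi$ in $I$. If $\Pi\cap[x_1,x]=\emptyset$, then $Z(\Pi\cup\{x\})=2(x-x_1)-Z(\Pi)$. Hence
$$\mathbb E[k_e'-k_e\mid\theta]\le\frac1L\,\mathbb E\int_{\mathbb R}\frac{dx}{1+\zeta^2+(2(x-x_1)-Z(\Pi))^2}\le\frac{C}{L\sqrt{1+\zeta^2}}.$$
Since $d\ge2$, there is a unit vector $v$ orthogonal to the segment $e$, and $\zeta\ge r_e|\langle v,\theta\rangle|$. By (B.1), the average over $\theta$ is at most $C\log(2\ell_e)/(L\ell_e)$. Grouping thin pairs by dyadic length, Lemma B.2 gives
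$$\sum_{e\ni i\text{ thin}}\frac1{\ell_e}\le\frac{C|W|\log(2\rho)}H.$$
This proves (i).

(ii) We have $2\log(\ell_e/\ell_e')\ge1-\ell_e'^2/\ell_e^2=(|I|^2-Z^2)/\ell_e^2$. Let $\lambda(x)=|G_\theta\cap[x_1,x]|$ and $\lambda_\theta=\lambda(x_2)\le\ell_e$. A Poisson variable $K$ of mean $m$ has $\mathbb E(-1)^K=e^{-2m}$, so
$$\mathbb E[|I|^2-Z^2\mid\theta]=\iint_{I^2}\big(1-e^{-2|\lambda(x)-\lambda(x')|/L}\big)\,dx\,dx'.$$
Restrict both variables to $G_\theta\cap I$. The map $\lambda$ sends Lebesgue measure on this set to Lebesgue measure on $[0,\lambda_\theta]$. The integral is therefore at least
$$\frac{\lambda_\theta^2}4\big(1-e^{-\lambda_\theta/L}\big)\ge\frac{c\lambda_\theta^3}{\max(\ell_e,L)}.$$
By hypothesis $\mathbb E\lambda_\theta\ge\beta\ell_e$, and Jensen's inequality finishes the proof. $\square$

## C PROOF OF THEOREM 2.1

The main step is the bound $1+D^2\le\Lambda^Cn/h$. Since $h\le\kappa n$, we may assume $D\ge1$.

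**Step 1: An annulus with few points.** Cover the embedding by $C$ balls of radius $D/4$. One of them, $B(z,D/4)$, holds at least $cn$ nodes. All nodes lie in $B(z,2D)$.

Let $m(b)$ count the nodes outside $B(z,b)$, so that $m(b)\ge1$ for $b<D/2$. Put $q=\lceil\log_2n\rceil$ and $\delta=D/(10q)$. The count cannot drop by a factor greater than two in each of $q$ successive steps of length $2\delta$ starting at $D/4$. Hence some $b_0\ge D/4$ satisfies
$$m(b_0+2\delta)\ge m(b_0)/2>0.$$
Write $m_0=m(b_0)$.

**Step 2: Creases that miss the inner ball.** Suppose $r_e\ge1$ and $e$ has an endpoint $y$ outside $B(z,b_0+\delta)$. Take the subsegment of $e$ at $y$ of length $r_e\delta/(2D)\le\delta/2$.

Consider directions $\theta$ within distance $\delta/(4D)$ of $(y-z)/|y-z|$. They satisfy $\langle y-z,\theta\rangle>b_0+\delta/2$. So every hyperplane with such a normal that crosses the subsegment misses $B(z,b_0)$.

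This cap of directions has probability $\omega\ge cq^{1-d}$. By (B.1), the integral of $|\langle v,\theta\rangle|$ over the cap is at least $c\omega^2$ for every unit vector $v$. Thus the hyperplanes that separate the endpoints of $e$ and miss $B(z,b_0)$ have measure at least $2\beta\ell_e$, where $\beta=cq^{1-2d}$.

**Step 3: Folding.** Apply Appendix B with this $\beta$, with $W=V$ and $\rho=L=D$, and with
$$H=\frac{c\beta^2\delta}{\log(2D)}.$$
For small $c$, Lemma B.3 shows that the radii at which a ball about $z$ splits a blocked pair have measure at most $\delta/2$.

Let $\mathcal G$ consist of the uncrowded hyperplanes missing $B(z,b_0)$. Folding changes only pairs with an endpoint outside that ball. By Lemma B.4(i), the expected repulsion rises by at most $Cm_0n\log^2(2D)/(HD)$.

Let $\mathcal F$ be the set of free pairs with an endpoint outside $B(z,b_0+\delta)$. By Step 2 and Lemma B.4(ii), each $e\in\mathcal F$ with $r_e\ge1$ loses at least $c\beta^3w_er_e/D$ of attraction in expectation. No pair gains attraction. By Lemma B.2 and (2), the pairs of $\mathcal F$ with $r_e<1$ have total weight at most $Cm_0n/H$. Minimality therefore gives
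$$\sum_{e\in\mathcal F}w_er_e\le\frac{Cm_0n\log^2(2D)}{\beta^3H}.\tag{C.1}$$

**Step 4: Expansion.** For at least half the radii $b\in[b_0+\delta,b_0+2\delta]$, the ball $B(z,b)$ splits only pairs of $\mathcal F$. Both sides of such a cut hold at least $cm_0$ nodes, so its weight is at least $chm_0$. A given pair is split by a set of radii of measure at most $r_e$. Integrating over $b$ gives
$$\sum_{e\in\mathcal F}w_er_e\ge c\,\delta hm_0.$$
Together with (C.1), this yields
$$D^2\le Cq^{10d-3}\log^3(2D)\,\frac nh.$$
Using $\log^3(2D)\le CD$, we first obtain $\log(2D)\le C\Lambda$. Substituting back gives $1+D^2\le C\Lambda^{10d}n/h$.

**Step 5: The remaining bounds.** Every off-diagonal rate of $\tilde Q$ is at least $1/(1+D^2)$. The walk can thus be run so that it is resampled uniformly at rate $n/(1+D^2)$. This proves the total variation bound and
$$\tilde\gamma\ge\frac n{1+D^2}\ge\Lambda^{-C}h.$$
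If $A$ attains $h$, the Rayleigh quotient of its indicator and Lemma 3.1 give $\tilde\gamma\le2k(\partial A)/|A|\le C\Lambda h$. Combining this with the last display gives the lower bound on $1+D^2$. $\square$

## D PROOF OF THEOREM 3.2

Write $\rho_0$ for the given scale. If $\rho_0\ge D$, the one-part partition works, so assume $\rho_0<D$.

Let $T=T_0\Lambda$, where the constant $T_0$ will be chosen large. Let $\mathcal R$ be the set of scales $2^j\rho_0\le2TD$ with $j\ge0$. Theorem 2.1 gives $\log(2\rho)\le C\Lambda+\log T_0$ for $\rho\in\mathcal R$. Increasing $T_0$ therefore makes both $T$ and $T/\log(2\rho)$ as large as we wish, uniformly on $\mathcal R$. Constants below are independent of $T_0$, except for exponents of $\Lambda$.

The triangle inequality gives
$$u_\rho(z)\le(1+|z-z'|/\rho)^2\,u_\rho(z').\tag{D.1}$$
For $e=\{i,j\}$, put $v_\rho(e)=1/u_\rho(y_i)+1/u_\rho(y_j)$. This is increasing in $\rho$.

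**Step 1: Random balls.** Fix $\rho\in\mathcal R$ and a maximal $\rho$-separated subset of $\mathbb R^d$. For each of its points $z$, let $W_z$ be the set of nodes in $B(z,4\rho)$. Discard centers with $W_z=\emptyset$. Then $\sum_z|W_z|\le Cn$.

Apply Definition B.1 to each $W_z$ with
$$\beta=\tfrac13\mathbb E|\theta_1|,\qquad H=\frac{\beta\rho}{12T}.$$
Call a pair *$\rho$-blocked* if it is blocked in some $W_z$ containing it, and *$\rho$-free* otherwise. By Lemma B.2,
$$\ell_e\ge\rho/T\quad\Longrightarrow\quad e\text{ is }\rho\text{-free}.\tag{D.2}$$

At most $C$ of the sets $W_{z'}$ meet $B(z,3\rho)$. By Lemma B.3, the radii $b\in[2\rho,3\rho]$ for which $B(z,b)$ splits a $\rho$-blocked pair have measure at most $C\rho\log(2\rho)/T\le\rho/2$. Choose $b$ uniformly among the other radii, and let $A_z$ be the set of nodes in $B(z,b)$. Then
$$\mathbb P(e\in\partial A_z)\le2\min(1,\ell_e/\rho).\tag{D.3}$$
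This probability is zero unless $e$ is $\rho$-free and has an endpoint in $B(z,3\rho)$.

**Step 2: One local competitor.** Construct $\Psi$ for $W_z$, using all uncrowded hyperplanes and $L=\rho/T$. Replace $y_i$ by $\Psi(y_i)+\xi$ for $i\in A_z$, where $\xi$ is uniform in $B(0,\rho)$. Take $A_z$, $\Psi$ and $\xi$ independent. Each node moves by at most $7\rho$. The expected energy change has four parts.

*Interior attraction.* No pair inside $A_z$ lengthens. If $r_e\ge1$, the hyperplanes separating the endpoints of $e$ have measure $3\beta r_e\ge2\beta\ell_e$. If $e$ is also $\rho$-free and lies in $B(z,2\rho)$, Lemma B.4(ii) shows that its attraction falls by at least $cw_e\min(1,T\ell_e/\rho)$.

*Boundary attraction.* Put $\psi(x)=\min(1,x)\log(1+7/x)$. By (A.1) and (D.3), the increase is at most $4\sum w_e\psi(\ell_e/\rho)$. The sum runs over $\rho$-free pairs with an endpoint in $B(z,3\rho)$.

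*Interior repulsion.* We have $|W_z|\le17\rho^2u_\rho(z)$. By Lemma B.4(i), the increase is at most $CT^2\log^2(2\rho)|W_z|u_\rho(z)$.

*Boundary repulsion.* For $i\in A_z$, the point $\Psi(y_i)$ lies in $B(z,3\rho)$. By (A.2) and (D.1), the new boundary repulsion is at most $C\log(2\rho)|W_z|u_\rho(z)$.

By Lemma B.2 and (2), the sum of $w_e\min(1,T\ell_e/\rho)$ over free pairs of $W_z$ with $r_e<1$ is at most $CT^2|W_z|u_\rho(z)$. We may therefore include these pairs among the gains. Minimality gives, with both sums restricted to $\rho$-free pairs,
$$\sum_{e\subset B(z,2\rho)}w_e\min\Big(1,\frac{T\ell_e}\rho\Big)\le C\sum_{\substack{e\text{ has an endpoint}\\\text{in }B(z,3\rho)}}w_e\,\psi\Big(\frac{\ell_e}\rho\Big)+\Lambda^C|W_z|u_\rho(z).$$

**Step 3: Summing over locations.** Divide by $u_\rho(z)$ and sum over $z$. A pair with $\ell_e\le\rho$ lies in some $B(z,2\rho)$, and each node lies in at most $C$ balls $B(z,3\rho)$. Set $g(x)=\min(1,Tx)\mathbf 1_{x\le1}$. By (D.1), there is a constant $C_1$, independent of $T_0$, such that
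$$\sum_{e\ \rho\text{-free}}w_e\,v_\rho(e)\,(g-C_1\psi)(\ell_e/\rho)\le\Lambda^Cn.\tag{D.4}$$

**Step 4: Summing over scales.** Sum (D.4) over the at most $\Lambda^C$ scales in $\mathcal R$. Let $\Sigma_e$ be the resulting coefficient of $w_e$. We claim that
$$\Sigma_e\ge\tfrac12v_{\rho_0}(e)\min(1,\ell_e/\rho_0)\,\mathbf 1\{e\text{ is }\rho_0\text{-free}\}.\tag{D.5}$$

Choose a constant $x_0\in(0,1)$ with $C_1\psi\le1/2$ on $(0,x_0]$. For $x=\ell_e/\rho\ge1/\rho$ we also have $C_1\psi(x)\le C_1x\log(1+7\rho)\le Tx/2$. Hence, with $\rho_*=\ell_e/x_0$,
$$(g-C_1\psi)(\ell_e/\rho)\ge\tfrac12g(\ell_e/\rho)\qquad\text{for all }\rho\in\mathcal R\text{ with }\rho\ge\rho_*.$$
If $\rho_*\le\rho_0$, all terms of $\Sigma_e$ are nonnegative, and the term at $\rho_0$ gives (D.5).

If $\rho_*>\rho_0$, divide the scales into three ranges.

- For $\rho<\rho_*$, use $\psi(x)\le7/x$ and the monotonicity of $v_\rho$. These scales contribute at least $-(14C_1/x_0)\,v_{\rho_*}(e)$ in total.
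- At least $\log_2(Tx_0)-1$ scales of $\mathcal R$ lie in $[\rho_*,T\ell_e]$. At each of them $g=1$, and $e$ is $\rho$-free by (D.2). Each contributes at least $v_{\rho_*}(e)/2$.
- Larger scales contribute nonnegative amounts.

For large $T_0$, we obtain $\Sigma_e\ge v_{\rho_*}(e)\ge v_{\rho_0}(e)$. This proves (D.5), and so
$$\sum_{e\ \rho_0\text{-free}}w_e\,v_{\rho_0}(e)\min(1,\ell_e/\rho_0)\le\Lambda^Cn.\tag{D.6}$$

**Step 5: The partition.** We finish by random ball carving, as in Bartal (1996). At scale $\rho_0$, the sets $A_z$ cover $V$ and have diameter at most $6\rho_0$. Order them, and assign each node to the first set containing it.

A pair between different parts belongs to some $\partial A_z$, and at most $C$ centers $z$ are possible for each pair. By (D.3) and (D.6), the expected left side of (5) is at most $\Lambda^Cn$. Some outcome therefore satisfies (5). $\square$

## E PROOF OF THEOREM 2.2

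**Lower bound.** The uniform law is stationary for $\tilde Q$. From a uniform start, the expected number of jumps out of $A$ during $[0,t]$ is $t\,k(\partial A)/n$. Lemma 3.1 gives
$$\frac1{|A|}\sum_{i\in A}\tilde P_t(i,V\setminus A)\le C\Lambda t\,\phi(A).\tag{E.1}$$
Summing over a family of sets that attains $\nu(s,\epsilon/(C\Lambda t))$ proves the first inequality of (4).

**Upper bound.** Put $\rho=\sqrt{st}\ge1$ and $\eta=3/(\epsilon t)$. Call $i$ *slow* if $u_\rho(y_i)<\eta$, and *fast* otherwise. Let $U$ be the set of slow nodes.

Take the partition from Theorem 3.2. A part $A$ containing a slow node has $|A|\le37\rho^2\eta=111s/\epsilon$. By (D.1), $u_\rho\le49\eta$ throughout $A$. So (5) gives $\sum_Aw(\partial A)\le49\eta\Lambda^Cn$, summed over such parts. Those with $\phi(A)>147\eta\Lambda^C/\epsilon$ cover at most $\epsilon n/3$ nodes. After enlarging $C$,
$$\frac{|U|}n\le\nu\Big(\frac{111s}\epsilon,\frac{\Lambda^C}{\epsilon^2t}\Big)+\frac\epsilon3.\tag{E.2}$$

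At a fast node $i$, mark jumps to $j$ at rate $(\rho^2+|y_i-y_j|^2)^{-1}$. For $j\ne i$ this is at most $\tilde Q_{ij}$. For $j=i$ we add fictitious marked jumps, which do not affect the walk. Let $\tau$ be the time of the first marked jump.

The total marked rate at a fast node is at least $\eta$. Given $\tau$ and the earlier path, the marked jump therefore lands on any given node with probability at most $1/(\rho^2\eta)=\epsilon/(3s)$. The subsequent evolution is doubly stochastic and preserves this bound. Hence, for every $i$ and every $S$ with $|S|\le s$,
$$\tilde P_t(i,S)\le\mathbb P_i(\tau>t)+\epsilon/3.$$

From a uniform start, the expected time spent at slow nodes during $[0,t]$ is $t|U|/n$. The expected time spent at fast nodes before $\tau$ is at most $1/\eta$. Thus
$$t\,\mathbb P(\tau>t)\le\mathbb E\min(\tau,t)\le\frac{t|U|}n+\frac{\epsilon t}3.$$
It follows that $M_t(s)\le|U|/n+2\epsilon/3$, and (E.2) completes the proof. $\square$

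## F PROOFS FOR SECTION 4

**Proof of Corollary 4.1.** The edge-isoperimetric inequality for the grid gives $\phi(A)\ge|A|^{-1/p}$ whenever $|A|\le n/2$ (Bollobás & Leader, 1991). A slab shows that $h\le C/N$. So $h\asymp1/N$ and $\Lambda\asymp\log N$, and Theorem 2.1 gives part 1.

For $t\ge1$, the same inequality and Theorem 2.2 give
$$M_t\big((3R)^p\big)\le\epsilon\qquad\text{whenever}\qquad1\le R\le c\,\epsilon\min\big(N,\ \epsilon^2t\Lambda^{-C}\big).\tag{F.1}$$
Indeed, a set of at most $C(3R)^p/\epsilon$ nodes then has size at most $n/2$ and expansion at least $c\epsilon/R$. So the term $\nu$ on the right of (4) vanishes.

For part 2, a graph ball of radius $R\ge1$ has at most $(3R)^p$ nodes. Taking $\epsilon=1/\log N$ in (F.1) gives the lower bound on displacement. For the upper bound, put $R=\lceil t\log^2N\rceil$. There is nothing to prove if $R>N$. Otherwise partition the torus into boxes with sides between $R$ and $2R$. Each has expansion at most $2p/R$. By (E.1), the walk ends outside its initial box with probability $O(1/\log N)$.

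For part 3, fix $\epsilon$ and use boxes as above with $R=\lceil\sqrt t/\epsilon\rceil$. For large $N$, (F.1) applies. From a uniform start, the embedded walk thus ends in its initial box with probability at most $\epsilon$. The displacement of the data walk is independent of its start and has mean length $O(\sqrt t)$. It therefore ends in its initial box with probability at least $1-C\epsilon$. Letting $\epsilon\to0$ proves the total variation claim.

Now let $f$ take an independent random sign on each box. The average of $|P_tf(i)|$ over $i$ is always at least $1-C\epsilon$. On the other hand, summing over boxes $A$,
$$\frac1n\sum_i\mathbb E\big(\tilde P_tf(i)\big)^2=\frac1n\sum_i\sum_A\tilde P_t(i,A)^2\le M_t\big((3R)^p\big)\le\epsilon.$$
Some choice of signs therefore gives $\|P_t-\tilde P_t\|_{\infty\to1,\pi}\ge1-C\epsilon-\sqrt\epsilon$. $\square$

**Proof of Proposition 4.2.** Constants here depend on the degree bound, and we may take $n$ large. The layout $y_i=i$ has energy $O(n\log n)$ in (1). All terms of (1) are nonnegative, so a minimizer has $\sum_ek_e\le Cn\log n$.

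Let $I$ be the interval from its $\lceil n/3\rceil$-th to its $\lceil2n/3\rceil$-th point, and let $b=|I|$. Divide $I$ into at most $b+1$ intervals of length at most one. Pairs within one of these have $k_e\ge1/2$, so Cauchy–Schwarz gives $\sum_ek_e\ge cn^2/(b+1)-n$. Hence $b\ge cn/\log n$.

Let $f$ equal $0$ to the left of $I$, equal $1$ to its right, and be linear on $I$. The values $f(y_i)$ have variance at least $c$ under the uniform law. Since $k_er_e^2\le1$,
$$\sum_{e=\{i,j\}}k_e\big(f(y_i)-f(y_j)\big)^2\le\frac{n^2}{b^2}\le C\log^2n.$$
The Rayleigh quotient gives $\tilde\gamma\le Cn^{-1}\log^2n$. $\square$
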